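# Minimal width and optimal Wasserstein-2 rates of stochastic neural networks for mixed random field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow and how small a stochastic neural network (SNN) with independent Gaussian weights can be if it is to approximate a random field with continuous and categorical components. Xia and Shen proved that some SNN does so in a generalized Wasserstein-2 distance, provided the field is bounded, is Lipschitz in the input, and has smooth densities. We remove these hypotheses and show that the exact minimal width is $\max\{n,d_*,2\}$, where $n$ is the input dimension and $d_*$ is the affine dimension of the output space. For Hölder fields, $L$ layers of this width give the error $O(L^{-2/\kappa})$ uniformly in the input, with $\kappa=\max\{n/\alpha+\gamma,\,2n/\beta\}$. Here $\alpha$ and $\beta$ are the Hölder exponents of the continuous and categorical parts, and $\gamma$ is the dimension of the conditional supports. No SNN of comparable size, whatever its shape, improves this worst-case error by more than a constant factor.

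## 1. Introduction

Many models in uncertainty quantification assign a probability distribution to each input. The output is often mixed: a gene network, for instance, has continuous concentrations and discrete gene states. Such a random field model and its neural surrogate take the form

$$y_x=y(x;\omega),\qquad \hat y_x=\hat y(x;\hat\omega),\qquad x\in D\subset\mathbb R^n. \tag{1.1}$$

Here $D$ is a bounded Borel set, $\omega$ ranges over a probability space $(\Omega,\mathbb P)$, and $\hat\omega$ collects the random weights of a stochastic neural network (SNN). The first $d_1$ components of $y_x\in\mathbb R^d$ are continuous and the others are categorical.

Xia and Shen [20, Theorem 2.1] proved that SNNs approximate such models in a generalized Wasserstein-2 distance, averaged over $x$. They assume bounded outputs, Lipschitz dependence on $x$, and densities with square-integrable mixed derivatives. Their theorem does not bound the width, the depth, or the rate. Their later papers treat generalization [21] and prove an asymptotic approximation theorem for another architecture [22]. Qualitative universality results for Bayesian networks appear in [2, 16].

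Rates are better understood for a single distribution [14, 15, 23]. At fixed width, the constructions of [6, 23] have error of order $L^{-1/d}$ after $L$ layers, and Huang et al. [6] show that this is optimal when all layers share their parameters. For conditional distributions, Kratsios [11] gives quantitative $W_1$ bounds for an architecture that outputs a measure. Error bounds for mixed responses with a smooth generator are given in [7], and statistical minimax rates for Wasserstein–Hölder conditional laws in [12].

For deterministic ReLU networks, Kim, Min, and Park [10] showed that $\max\{n,d,2\}$ is the minimal width for $L^p$ approximation on a cube. Uniform approximation needs width at least $n+1$ [5]. Yarotsky [24] obtained the optimal rate $L^{-2/n}$ for Lipschitz functions at width $2n+10$. The deterministic lower bounds on the width do not carry over to SNNs. A random layer transmits information through its variances as well as its means, and its output need not lie in a low-dimensional subspace.

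### 1.1. Our contributions

1. We show that SNNs of width $w_*=\max\{n,d_*,2\}$ approximate every square-integrable mixed random field, including its dependence across inputs. Continuous families of laws are approximated uniformly in $x$. Both statements fail at width $w_*-1$.
2. We find the worst-case approximation rate for Hölder fields, with no logarithmic gap. It is attained at width $w_*$ and is optimal among SNNs of every shape.
3. We identify separately the costs of the continuous and the categorical components. The ambient output dimension does not enter the exponent.

### 1.2. Paper organization

Section 2 states the results, Section 3 applies them to three examples, and Section 4 concludes. The proofs are in the appendices. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$, $\operatorname{dist}$ | Maximum norm and the corresponding distance |
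| $f_x$, $\hat f_x$ | Laws of $y_x$ and $\hat y_x$ |
| $S$, $Y$ | Set of categories and output space |
| $d_*$, $w_*$ | Affine dimension of $Y$, and $\max\{n,d_*,2\}$ |
| $L$, $P$ | Depth and size of an SNN |
| $W_2$, $\hat W_2$ | Euclidean and generalized Wasserstein-2 distances |

*Table 1. Notation.*

## 2. Approximating mixed random fields by SNNs of minimal width

Let $S\subset\mathbb Z^{d-d_1}$ be finite and nonempty; it is a single point if $d_1=d$. Put $Y=\mathbb R^{d_1}\times S$. We assume that the dimension $d_*\le d$ of the affine hull of $Y$ is at least one. For $\lambda>0$, the metric of [20] on $\mathbb R^d$ is given by

$$\rho(y,y')^2=\lambda\sum_{i\le d_1}(y_i-y_i')^2+\sum_{i>d_1}\min\{4(y_i-y_i')^2,1\}.$$

**Definition 2.1.** The **generalized $W_2$ distance** is $\hat W_2(f,\hat f)=\inf\big(\mathbb E\,\rho(y,\hat y)^2\big)^{1/2}$, where the infimum is over all couplings of $y\sim f$ and $\hat y\sim\hat f$.

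**Definition 2.2.** An **SNN** of depth $L\ge1$ computes

$$h_0=x,\qquad h_l=\operatorname{ReLU}(M_lh_{l-1}+b_l)\quad(1\le l\le L),\qquad \hat y_x=M_{L+1}h_L+b_{L+1}.$$

The biases are deterministic. The entries of the matrices $M_l$ are independent Gaussian variables, each with its own mean and variance. The **width** is the largest dimension of $h_1,\dots,h_L$. The **size** is the number of hidden and output neurons plus the number of weights that are not identically zero.

This is the feedforward model of [20]. We allow zero variances, but all upper bounds below also hold with strictly positive ones. To see this, write each weight as $a+\sigma g$ with $g$ standard Gaussian. Changing the standard deviations by at most $\eta\le1$ changes $\hat y_x$ by at most $\eta$ times a fixed polynomial in the absolute values of the $g$'s, uniformly in $x\in D$.

Rounding the categorical coordinates of $\hat y$ to the nearest integers does not increase $\rho(y,\hat y)$ for $y\in Y$. The upper bounds therefore hold for rounded outputs too.

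For the rates, we decompose a law by category:

$$f_x=\sum_{s\in S}p_x(s)\,f_{x,s}\otimes\delta_s,$$

with $f_{x,s}=\delta_0$ when $p_x(s)=0$.

**Assumption 2.1.** Fix $\alpha\in(0,1]$, $\beta\in(0,1]\cup\{2\}$, $\gamma\in[1,d_1]$, and $A\ge2^{d_1+3}$. The set $D$ lies in $[0,1]^n$, each $f_{x,s}$ is supported in $[0,1]^{d_1}$, and the following hold for all $x,x'\in D$ and $s\in S$.

1. $|p_x(s)-p_{x'}(s)|\le A|x-x'|^\beta$.
2. $\min\{p_x(s),p_{x'}(s)\}\,W_2^2(f_{x,s},f_{x',s})\le A^2|x-x'|^{2\alpha}$.
3. For every $r\in(0,1]$, the support of $f_{x,s}$ is covered by at most $Ar^{-\gamma}$ cubes of side $r$.

If $S$ is a single point, we take $\beta=2$. If $d_1=0$, we take $\beta\le1$ and omit $\alpha$, $\gamma$, and conditions 2 and 3.

We denote this class by $\mathcal F(D)$ and write $\mathcal F=\mathcal F([0,1]^n)$. Densities are not required, and the supports may move with $x$. Condition 3 holds automatically when $\gamma=d_1$. Define

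$$\kappa=\max\Big\{\frac n\alpha+\gamma,\ \frac{2n}\beta\Big\},\qquad\text{or }\ \kappa=\frac{2n}{\beta}\ \text{ if } d_1=0. \tag{2.1}$$

In all cases $\kappa\ge2$. Unless stated otherwise, positive constants $c,C$ depend only on $n,d,S,\lambda,\alpha,\beta,\gamma,A$.

To compare Assumption 2.1 with the hypotheses of [20], consider two laws on $[0,1]^{d_1}\times S$ and put $\tau=\hat W_2^2(f_x,f_{x'})$. An optimal coupling changes the category with probability at most $\tau$. Restrict it to the pairs whose categories both equal $s$, and divide by $m_s=\max\{p_x(s),p_{x'}(s)\}$. Adding mass at most $\tau/m_s$ completes the result to a coupling of $f_{x,s}$ and $f_{x',s}$. Hence

$$|p_x(s)-p_{x'}(s)|\le\tau,\qquad m_sW_2^2(f_{x,s},f_{x',s})\le(\lambda^{-1}+d_1)\tau. \tag{2.2}$$

For $d_1\ge1$, the bounded $\hat W_2$-Lipschitz fields of [20] thus satisfy Assumption 2.1, after rescaling, with $(\alpha,\beta,\gamma)=(1,2,d_1)$.

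Equation (2.2) also shows that the Lipschitz hypothesis of [20] forces $p_x$ to be *constant* on a convex domain, because its increments are $O(|x-x'|^2)$. The range $\beta\le1$ admits category probabilities that depend on the input.

### 2.1. Universal approximation ability and the exact minimal width

Our first result needs no regularity of the field.

**Theorem 2.1.** Let $w_*=\max\{n,d_*,2\}$ and $\epsilon>0$.

(a) Let $\nu$ be any Borel probability measure on $D$. Let $y:D\times\Omega\to Y$ be jointly measurable with $\int_D\mathbb E|y_x|^2\,\nu(dx)<\infty$. There is an SNN of width at most $w_*$ whose weights can be coupled with $\omega$ so that

$$\int_D\hat W_2^2(f_x,\hat f_x)\,\nu(dx)\le\mathbb E\int_D\rho\big(y(x;\omega),\hat y(x;\hat\omega)\big)^2\,\nu(dx)\le\epsilon .$$

(b) Let $D$ be compact, and let $x\mapsto f_x$ be a $\hat W_2$-continuous family of laws on $Y$ with finite second moments. There is an SNN of width at most $w_*$ with $\sup_{x\in D}\hat W_2(f_x,\hat f_x)\le\epsilon$.

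(c) There is a field in $\mathcal F$ for which every SNN of width less than $w_*$ satisfies $\int_{[0,1]^n}\hat W_2^2(f_x,\hat f_x)\,dx\ge c$.

The proof is in Appendix B. Every measurable family of laws comes from a jointly measurable field [9, Lemma 3.22], so part (a) contains [20, Theorem 2.1]. Its conclusion is also stronger, since one draw of the weights serves all inputs simultaneously.

Continuity is necessary in part (b), because $x\mapsto\hat f_x$ is always continuous. For a deterministic continuous target and $n\ge\max\{d,2\}$, part (b) makes $\sup_x\mathbb E|\hat y_x-y_x|^2$ arbitrarily small at width $n$. Deterministic weights cannot do this [5].

### 2.2. The optimal approximation rate

Our main result shows that the narrowest universal SNNs already attain the best possible rate.

**Theorem 2.2.** Let $\kappa$ be given by Eq. (2.1).

(a) For every $D\subset[0,1]^n$, every field in $\mathcal F(D)$, and every $L\ge1$, there is an SNN of width at most $w_*$ and depth at most $L$ such that

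$$\sup_{x\in D}\hat W_2(f_x,\hat f_x)\le CL^{-2/\kappa}.$$

(b) For every integer $P\ge1$, there is a field in $\mathcal F$ such that every SNN of size at most $P$, of any width and depth, satisfies

$$\Big(\int_{[0,1]^n}\hat W_2^2(f_x,\hat f_x)\,dx\Big)^{1/2}\ge cP^{-2/\kappa}.$$

The proof is in Appendix C. An SNN of fixed width has size $O(L)$, so the two theorems determine the worst-case error at every fixed width.

**Corollary 2.1.** For each $w\ge1$, with constants that may also depend on $w$,

$$\sup_{f\in\mathcal F}\ \inf_{\substack{\text{width}\le w\\ \text{depth}\le L}}\ \sup_{x}\hat W_2(f_x,\hat f_x)\asymp\begin{cases}1,&w<w_*,\\ L^{-2/\kappa},&w\ge w_*.\end{cases}$$

The same holds with the $L^2(dx)$ norm in place of the supremum over $x$.

For the fields of [20] with $d_1\ge1$, the rate is $L^{-2/(n+d_1)}$. The qualitative smoothness assumed there does not improve it. Indeed, the atoms of the fields used for part (b) can be replaced by arbitrarily narrow bumps with smooth square roots, without increasing the Lipschitz constant.

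## 3. Examples

**Example 3.1 (classification).** In [20, Example 3.1], a label in $\{0,\dots,5\}$ is determined by the interval that contains $4x$ plus Gaussian noise. The category probabilities are Lipschitz and nonconstant, so by Eq. (2.2) this model lies outside [20, Theorem 2.1]. Theorem 2.2 applies with $w_*=2$ and $\kappa=2$. An SNN of width two has uniform $\hat W_2$ error $O(L^{-1})$, and its rounded output has total variation error $O(L^{-2})$.

**Example 3.2 (mixed outputs).** For $\alpha=\beta=1$ we have $\kappa=n+\max\{\gamma,n\}$. The categorical part is the more expensive one exactly when $\gamma<n$. With seven features, one continuous output, and one integer label, the minimal width is seven and the optimal rate is $L^{-1/7}$.

**Example 3.3 (low-dimensional noise).** Noise concentrated on a manifold is studied in [21]. Suppose that $d_1=d$, that $x\mapsto f_x$ is $W_2$-Lipschitz, and that each $f_x$ is supported on an image of $[0,1]^{d_0}$ in $[0,1]^d$, with a common Lipschitz constant and $1\le d_0\le d$. Then the rate is $L^{-2/(n+d_0)}$, whatever the value of $d$.

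## 4. Summary and conclusion

We determined the minimal width of universal SNNs for mixed random fields and showed that it suffices for the optimal Hölder rate. The results concern the expressive power of feedforward ReLU networks. As in [24], the construction stores many bits in individual weights, and we make no claim that training finds these weights. It would be interesting to determine the rate at width $w_*$ when the weights are bounded or the variances are bounded away from zero.

## Appendix A. Simulating a sampler at width $w_*$

We use the encoder–decoder scheme of [13]. The floor routine below is a max-min string in the sense of [5], and the merge routine uses the half-space projections of [10]. Storing a table in blocks of about the square root of its size is the bit-extraction idea of [1, 19, 24].

Consider $w$ real registers. A **step** applies an affine map of $\mathbb R^w$, replaces one register by its positive part, and applies another affine map. For example, replacing a register by its maximum or minimum with an affine function of the other registers is one step.

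On a bounded set of states, a step is one hidden layer of width $w$. The other registers pass through as $\operatorname{ReLU}(z+B)-B$ for a large $B$, and affine maps are absorbed into adjacent layers.

A **random step** replaces a nonnegative register $z$ by $(gz)_+$, where $g$ is a new Gaussian variable. It takes two layers. The first holds $z$ and the other registers shifted by $B$. The second has zero bias and a diagonal weight matrix, with one diagonal entry equal to $g$ and the others equal to one. All weights of the resulting network are therefore independent.

For an integer $N\ge1$ and $\delta\in(0,1]$, put $T(N,\delta)=\bigcup_{j=0}^{N-1}[j,j+1-\delta]$.

**Lemma A.1.** For any $a,\theta\in\mathbb R$, the following maps can be computed with two registers.

- *Jump:* $t\mapsto t+a\mathbf 1_{t\ge\theta}$ for $t\notin(\theta-1,\theta)$, in two steps.
- *Floor:* $t\mapsto(t,\lfloor t\rfloor)$ for $t\in T(N,\delta)$, in at most $2N$ steps.
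- *Merge:* $(u,v)\mapsto(0,v+a\lfloor u\rfloor)$ for $u\in T(N,\delta)$, in at most $2N$ steps.

*Proof.* For Jump, compute $r=\min\{(t-\theta+1)_+,1\}$ and add $ar$ to $t$.

For Floor, start with $r=0$. For $j=1,\dots,N-1$, set

$$r\leftarrow\min\big\{\max\{r,\ j+N(t-j)/\delta\},\ j\big\}.$$

If $t\ge j$, this sets $r=j$. Otherwise $t\le j-\delta$, the affine term is negative, and $r$ is unchanged.

For Merge, let $u_0$ be the initial value of $u$. For $j=1,\dots,N-1$, perform

$$u\leftarrow\max\{u,j-\delta\};\qquad v\leftarrow v+au/\delta;\qquad u\leftarrow\max\{u,j\};\qquad v\leftarrow v-au/\delta.$$

Before round $j$ we have $u=\max\{u_0,j-1\}$. If $u_0\ge j$, the round changes nothing. Otherwise $u$ becomes $j-\delta$ and then $j$, and $v$ decreases by $a$. The total decrease is $a(N-1-\lfloor u_0\rfloor)$. Finally, add $a(N-1)$ to $v$ and set $u=0$. ∎

We identify a binary word of known length with the integer it represents, most significant bit first. Juxtaposition denotes concatenation.

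**Lemma A.2.** The following operations on a word $t$ need only two registers.

(i) Adding to $t$ an arbitrary real function of its first $q$ bits takes $O(2^q)$ steps.

(ii) Let a fixed table have $2^e$ entries of $b$ bits, and call $H=b2^e$ its size. Removing an $e$-bit address from the front of a word of length $m$ and appending the addressed entry takes $O(\sqrt H+b+m)$ steps.

*Proof.* (i) Let $t$ have length $m$, and let $\chi$ be the function to be added. Go through the prefixes $a$ in decreasing order. For each, apply Jump with threshold $a2^{m-q}$ and increment $\chi(a)-B$. For large $B$, a value that has been moved is at most $-1$ and is never moved again. Finally add $B$.

Multiplying afterwards by a power of two gives any **rewriting** $aZ\mapsto u_aZv_a$ of a $q$-bit prefix $a$, provided that the lengths of $u_a$ and $v_a$ do not depend on $a$. The cost remains $O(2^q)$, however long these words are. In particular, $O(1)$ steps suffice to delete or duplicate the first bit, to move it to the end, to swap the first two bits, or to replace at most three leading bits by a Boolean function of them.

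(ii) Put $q=\max\{0,\lfloor(e-\log_2b)/2\rfloor\}$, so that $2^{e-q}+b2^q=O(\sqrt H+b)$. Write the word as $ijZ$, where $ij$ is the address and $j$ has $q$ bits.

First rewrite the prefix $i$ to obtain $jZX_i$. Here $X_i$ consists of $b$ blocks of $2^q$ pairs of bits. Pair $j'$ of block $l$ is the $l$th bit of entry $ij'$, followed by a zero.

Next apply (i) to the prefix $j$. Subtract this prefix, and add the integer that turns the zero in pair $j$ of every block into a one. No carries occur. Move $Z$ to the end in $O(m)$ steps.

For each block in turn, prepend a zero, which does not change the integer. Apply the rewriting $(a_1,a_2,a_3)\mapsto a_1\vee(a_2\wedge a_3)$ to the three leading bits $2^q$ times. This reduces the block to the first bit of its marked pair. Move that bit to the end.

The final word is $Z$ followed by entry $ij$. The cost is $O(2^{e-q}+b2^q+m)$. ∎

Let $K=2^k$ with $k\ge2$ even, and partition $[0,1)^n$ into dyadic cells of side $1/K$. A **sampler** starts from the $nk$-bit address of a cell $Q$ and executes a fixed list of instructions. Each instruction appends one of the following to the current word:

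- a constant bit, or the NAND of two specified bits;
- a new fair random bit;
- the entry of a fixed table addressed by specified bits.

At the end, specified bits are read as a vector $F(Q,\xi)\in\{0,\dots,R-1\}^{d_*}$. Here $\xi$ denotes the random bits and $R$ is a power of two.

**Proposition A.3.** Suppose a sampler has final word length $G$, and its lookups use tables of sizes $H_1,H_2,\dots$, listed once per lookup. Let $\Lambda:\mathbb R^{d_*}\to\mathbb R^d$ be affine and let $\eta>0$. There is an SNN of width at most $w_*$ and depth at most

$$C\Big(K^{n/2}+R+G^4+\sum_i\sqrt{H_i}\Big) \tag{A.1}$$

whose output always lies in $\Lambda([0,R]^{d_*})$, and such that

$$\mathbb P\big(\hat y_x\ne\Lambda F(Q(x),\xi)\big)\le\eta\qquad\text{for every }x\in[1/4,3/4]^n .$$

Here $Q(x)$ is a random cell with $\operatorname{dist}(x,Q(x))\le1/K$. The bits $\xi$ are independent and fair, are the same for all $x$, and are independent of $Q(x)$. Both $Q(x)$ and $\xi$ are functions of the weights.

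*Proof.* **Perturbing the input.** Apply a random step with $g_i\sim\mathcal N(1,\tau^2)$ to each $x_i$. Choose $\tau>0$ so that $\max_i|g_i-1|\le1/K$ with probability at least $1-\eta/4$. On this event, let $Q(x)$ be the cell containing $(g_ix_i)_i$. Otherwise let it be the cell containing $x$.

Put $u_i=Kg_ix_i$. The density of $g_ix_i$ is at most $2/\tau$, and the set $\{z\in[0,1):Kz\notin T(K,\delta)\}$ has measure $\delta$. For small $\delta$, excluding a further event of probability at most $\eta/4$ therefore ensures that every $u_i$ lies in $T(K,\delta)$. The choice of $\delta$ does not depend on $x$.

**Computing the address.** Suppose $n\ge2$. Merge gives $t=\lfloor u_1\rfloor+u_2/K\in T(K,\delta/K)$ and frees a register. Floor and an affine map then recover the pair $(\lfloor u_1\rfloor,u_2)$. Starting from $t=\lfloor u_1\rfloor$, use Merge to perform $t\leftarrow Kt+\lfloor u_i\rfloor$ for $i=2,\dots,n$. This gives the address of $Q(x)$ in $O(nK)$ steps with $n$ registers.

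Suppose $n=1$, and put $N=\sqrt K$. Apply Floor to $u_1/N\in T(N,\delta/N)$ to obtain $r=\lfloor u_1/N\rfloor$. Merging $u_1-Nr\in T(N,\delta)$ into $Nr$ gives $\lfloor u_1\rfloor$. In both cases the cost is at most $CK^{n/2}$.

**Running the sampler.** Rotations and swaps of the two leading bits perform any adjacent transposition in $O(G)$ steps. Thus any list of at most $G$ bits can be copied to the front in $O(G^3)$ steps. By Lemma A.2, all gates and lookups, together with the final selection of the output bits, cost $O(G^4+\sum_i\sqrt{H_i})$ steps.

To append a random bit, set the second register $r$ to one and apply a random step with $g\sim\mathcal N(0,\sigma^2)$. Then set $t\leftarrow2t+\min\{r,1\}$. Unless $0<g<1$, this appends the fair bit $\mathbf 1_{g>0}$. These indicators form $\xi$. For large $\sigma$, the exceptional events have total probability at most $\eta/4$.

**Decoding.** The word is now $t=\sum_iF_iR^{d_*-i}$. For $i=1,\dots,d_*-1$, apply Floor to $t/R^{d_*-i}\in T(R,R^{-d_*})$ to write $F_i$ into a new register, and subtract $F_iR^{d_*-i}$ from $t$. This takes at most $CR$ steps and $d_*$ registers.

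Two more layers compute $h=(R-(F)_+)_+$ coordinatewise, and the output is $\Lambda(R-h)$. Since $h\in[0,R]^{d_*}$ for all values of the weights, the output always has the stated range.

Finally, outside an event of probability $\eta/4$, all the Gaussian variables lie in a fixed bounded interval. The states are then bounded uniformly in $x$, so a single large $B$ turns all the steps into layers. ∎

Some $d_*-d_1$ of the categorical coordinates parametrize the affine hull of $S$. Consequently, any finite subset of $Y$ with dyadic rational coordinates lies in $\Lambda(\{0,\dots,R-1\}^{d_*})$ for suitable $\Lambda$ and $R$. For the set $(2^{-J}\mathbb Z\cap[0,1])^{d_1}\times S$, we can take $R\le C2^J$. In this case $\Lambda$ multiplies the first $d_1$ coordinates by $2^{-J}$ and recovers the category from the others.

## Appendix B. Proof of Theorem 2.1

**Part (a).** Functions that are constant on the cells $D_i\times\Omega_j$ of a finite product partition are dense in $L^2(\nu\otimes\mathbb P;\mathbb R^d)$. Moving each value to a nearest point of $Y$ at most doubles the error. Since $\rho$ is bounded by a multiple of the Euclidean distance, it suffices to treat a field that equals a point $y_{ij}\in Y$ with dyadic coordinates on each $D_i\times\Omega_j$.

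Fix $\Lambda$ and $R$ for these points. After an affine change of the input, assume $D\subset[1/4,3/4]^n$.

Given $\eta>0$, choose compact sets $D_i'\subset D_i$ of total measure at least $1-\eta$. For large $K$, each cell $Q$ is within distance $1/K$ of at most one $D_i'$. Let $i(Q)$ be its index, chosen arbitrarily if there is none. Choose a function $j(\xi)$ of finitely many fair bits whose law is within $\eta$ of $(\mathbb P(\Omega_j))_j$ in total variation. Every function of finitely many bits is computed by NAND gates, so Proposition A.3 applies with $\Lambda F(Q,\xi)=y_{i(Q),j(\xi)}$.

Couple $j(\xi)$ and $\omega$ so that $\omega\in\Omega_{j(\xi)}$ with probability at least $1-\eta$. Then draw the weights from their conditional law given $j(\xi)$. The two fields agree outside a set of measure at most $3\eta$, and both are bounded independently of $\eta$. Taking $\eta$ small proves the second inequality. The first holds because this construction couples $f_x$ and $\hat f_x$ for each $x$.

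**Part (b).** Rescale $D$ as above. Choose $K$ so that $\hat W_2(f_x,f_{x'})\le\epsilon/3$ whenever $|x-x'|\le3/K$. For each cell $Q$ within distance $1/K$ of $D$, choose $x_Q\in D$ within distance $1/K$ of $Q$.

Approximate $f_{x_Q}$ to within $\epsilon/3$ by a finitely supported law on $Y$ with dyadic coordinates and dyadic masses. One sampler generates all these laws. Conditionally on $Q(x)$, its law is within $2\epsilon/3$ of $f_x$. By convexity of $\hat W_2^2$, so is its unconditional law. Now apply Proposition A.3 with small $\eta$.

**Part (c).** Write $e(x)=\hat W_2(f_x,\hat f_x)$. Let $U=[1/2,5/8]^n$ and $\phi(x)=(1-8\operatorname{dist}(x,U))_+$. In the first two cases below, we use the field

$$f_x=\delta_{(\phi(x)e_1,s_0)}\ \text{ if }d_1\ge1,\qquad f_x=(1-\phi(x))\delta_{s_0}+\phi(x)\delta_{s_1}\ \text{ if }d_1=0,$$

where $e_1$ is the first coordinate vector and $s_0,s_1$ denote distinct categories. This field belongs to $\mathcal F$. There are points $y^0,y^1$ with $|y^0-y^1|\ge1$ such that $f_x=\delta_{y^1}$ and $f_{x\pm v}=\delta_{y^0}$ whenever $x\in U$ and $|v|=1/4$.

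*Case 1: $w_*=n$.* The first hidden layer has fewer than $n$ neurons. Choose $v\in\ker\mathbb E[M_1]$ with $|v|=1/4$. For $x\in U$, the first-layer preactivations at $x$ and at $x+v$ are Gaussian vectors with independent coordinates and equal means.

Since $(x_j+v_j)/x_j\in[1/2,3/2]$, corresponding standard deviations differ by a factor of at most two, or both vanish. In each coordinate, both laws therefore dominate one half of the Gaussian law with the smaller variance. The two joint laws dominate a common measure of mass $2^{-n}$.

The later weights are independent of the first layer, so $\hat f_x$ and $\hat f_{x+v}$ also dominate a common measure of mass $2^{-n}$. Hence

$$e(x)^2+e(x+v)^2\ge2^{-n-1}\rho(y^0,y^1)^2 .$$

Integrating over $U$ gives the claim.

*Case 2: $n=d_*=1$.* The width is one. For every realization of the weights, each output coordinate is monotone in $x$. For $x\in U$, the output must therefore miss its target by at least $1/2$ at one of the inputs $x-1/4$, $x$, $x+1/4$. Taking expectations gives

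$$e(x-1/4)^2+e(x)^2+e(x+1/4)^2\ge\min\{1,\lambda/4\}.$$

Again integrate over $U$.

*Case 3: $w_*=d_*$.* Let $f_x$ be the uniform law on $d_*+1$ fixed, affinely independent points of $[0,1]^{d_1}\times S$. This constant field belongs to $\mathcal F$. Affine independence is an open condition. Thus there is $\delta>0$ such that every affine subspace of dimension less than $d_*$ is at distance at least $\delta$ from one of these points.

Conditionally on $h_L$, the output is Gaussian with mean in $V=b_{L+1}+\operatorname{range}\mathbb E[M_{L+1}]$, and $\dim V<d_*$. Choose an atom $z$ with $\operatorname{dist}(z,V)\ge\delta$, and put $r=\delta/(2d_*+2)$.

At distance $t$ from its mean, a one-dimensional Gaussian density is at most $1/(4t)$, whatever its variance. Apply this to a coordinate in which the conditional mean differs from $z$ by at least $\delta$. We obtain

$$\mathbb P(|\hat y_x-z|\le r)\le \frac r\delta=\frac1{2d_*+2},$$

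and this bound also holds if the variance is zero. In any coupling, mass at least $1/(2d_*+2)$ must move from $z$ by more than $r$. Hence $e(x)\ge c$ for every $x$. ∎

## Appendix C. Proof of Theorem 2.2

### C.1. The upper bound

After rescaling the input and changing $A$, assume $D\subset[1/4,3/4]^n$. Fix an integer $J\ge1$ and put

$$\epsilon=2^{-J},\qquad k_1=\lceil J/\alpha\rceil,\qquad k_2=\lceil2J/\beta\rceil,$$

with $k_1=0$ if $d_1=0$. Let $k$ be the least even integer that is at least $\max\{k_1,k_2\}$. We construct a sampler with error $O(\epsilon)$ for which (A.1) is $O(\epsilon^{-\kappa/2})$.

Below, $x\in D$ is any point within distance $2^{-k}$ of the sampler's input cell. We write $Q_l$ for the dyadic ancestor of that cell with side $2^{-l}$.

**Step 1: sampling the category.** We store differences between successive scales, as in multiscale function approximation [17, 24]. Enumerate $S=\{s_1,\dots,s_m\}$. For each dyadic cube $Q$ of side $2^{-l}$ with $\operatorname{dist}(Q,D)\le2^{-l}$, choose $x_Q\in D$ within distance $2^{1-l}$ of $Q$. Put $b_l=\lceil\beta l\rceil$ and

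$$I_Q(i)=\Big\lfloor2^{b_l}\sum_{j\le i}p_{x_Q}(s_j)\Big\rfloor,\qquad0\le i\le m .$$

If $l\ge1$, these quantities are also defined for the parent $Q'$ of $Q$, and $|x_Q-x_{Q'}|\le8\cdot2^{-l}$. By condition 1, the integer vector $I_Q-2^{b_l-b_{l-1}}I_{Q'}$ is bounded by a constant. Store these vectors in one table for each level $l\le k_2$, with $I_Q$ itself at level zero and zeros in unused entries. The table at level $l$ has size at most $C2^{nl}$.

With one lookup per level, the sampler reconstructs $I=I_{Q_{k_2}}$. It draws a uniform $b_{k_2}$-bit integer $u$ and selects $s_i$ when $I(i-1)\le u<I(i)$. Since $|x-x_{Q_{k_2}}|\le4\cdot2^{-k_2}$, the law $q$ of the selected category satisfies

$$|q(s)-p_x(s)|\le2^{-b_{k_2}}+A(4\cdot2^{-k_2})^\beta\le C\epsilon^2. \tag{C.1}$$

If $d_1=0$, omit Steps 2 and 3.

**Step 2: sampling the continuous components.** Fix a dyadic cube $Q$ of side $2^{-k_1}$ and a category $s$. Among the points of $D$ within distance $2^{-k_1}$ of $Q$, choose $x'$ for which $p_{x'}(s)$ is at least half its supremum over those points. Put $\mu_{Q,s}=f_{x',s}$, or $\mu_{Q,s}=\delta_0$ if there is no such point. For $Q=Q_{k_1}$ we have $p_x(s)\le2\min\{p_x(s),p_{x'}(s)\}$, so condition 2 gives

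$$p_x(s)\,W_2^2(f_{x,s},\mu_{Q,s})\le2A^2(3\cdot2^{-k_1})^{2\alpha}\le C\epsilon^2. \tag{C.2}$$

We sample from $\mu=\mu_{Q,s}$ by descending the dyadic tree of $[0,1]^{d_1}$. As in [6], coarser levels receive more precision. At a cube of level $j<J$ and positive mass, order the $2^{d_1}$ subcubes and round their cumulative conditional probabilities down to multiples of $8^{-(J-j)}$.

The rounded probabilities sum to one and vanish on subcubes of zero mass. They differ from the exact probabilities by at most $2^{d_1}8^{-(J-j)}$ in total variation. Select a subcube according to them, using $3(J-j)$ fair bits. At level $J$, output the lower corner of the cube reached. Call its law $\tilde\mu$.

We use the standard dyadic coupling (see [3]), which keeps the exact and rounded descents together for as long as possible. If they separate on leaving level $j$, their outputs lie in a common cube of side $2^{-j}$. Therefore

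$$W_2^2(\mu,\tilde\mu)\le d_14^{-J}+d_12^{d_1}\sum_{j<J}8^{-(J-j)}4^{-j}\le C\epsilon^2. \tag{C.3}$$

**Step 3: storing the trees.** A node of level $j$ is a triple $(Q,s,E)$, where $E$ is a dyadic cube of level $j$ with $\mu_{Q,s}(E)>0$. By condition 3, the number of these nodes satisfies

$$N_j\le C2^{nk_1+\gamma j}.$$

Number the roots lexicographically by $(Q,s)$. Number each later level consecutively, ordered first by parent and then by subcube. A table indexed by node numbers stores the rounded cumulative probabilities at level $j$. Its size is at most $CN_j(J-j)$.

The sampler must also find the number of the selected child. A pointer for every node would cost a logarithmic factor, so we use blocked counts, as in Jacobson's rank structure [8]. Divide the nodes of level $j$ into consecutive groups whose length is the power of two in $[J,2J)$; the last group may be shorter. A second table stores, for each group:

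- the number of the first child of its first node;
- for each of its nodes, $2^{d_1}$ flags marking the subcubes of positive mass.

Each entry has $O(J)$ bits, so this table has size at most $C(N_j+J)$. The number of the selected child is the stored number plus the count of the positive flags that precede that child's flag. Thus two lookups per level suffice.

**Step 4: error and depth.** Given the input cell, the sampler has law $\sum_sq(s)\,\tilde\mu_{Q_{k_1},s}\otimes\delta_s$. Couple it with $f_x$ by matching mass $\min\{p_x(s),q(s)\}$ optimally within each category. By (C.2) and (C.3), this costs at most $C\epsilon^2$. By (C.1), the remaining mass is at most $C\epsilon^2$, and it moves a bounded distance.

Apply Proposition A.3 and average over $Q(x)$. For sufficiently small $\eta$, we obtain $\sup_x\hat W_2(f_x,\hat f_x)\le C\epsilon$.

Apart from lookups, the sampler performs polynomially many (in $J$) additions, comparisons, and selections on words of $O(J)$ bits. Hence $G$ is bounded by a polynomial in $J$. Since $\kappa\ge2$, each of $K^{n/2}$, $R$, and $G^4$ is at most $C2^{\kappa J/2}$. The lookups contribute at most

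$$C\sum_{l\le k_2}2^{nl/2}+C\sum_{j<J}\big(2^{nk_1+\gamma j}(J-j)+J\big)^{1/2}\le C2^{\kappa J/2},$$

where the second sum is absent if $d_1=0$. Here we used $\sum_{i\ge1}\sqrt i\,2^{-\gamma i/2}<\infty$.

The depth is thus at most $C_02^{\kappa J/2}$ for a constant $C_0$. Taking the largest $J\ge1$ for which this is at most $L$ proves part (a). If there is no such $J$, then $L$ is bounded and a constant network suffices. ∎

### C.2. The lower bound

The laws of an SNN are Gaussian integrals and are not piecewise polynomial in its parameters. We therefore freeze a sample of the noise before counting. Huang et al. [6] combine paired atoms, sampled tests, and sign counting in a similar way for unconditional recurrent generators.

We use two published facts.

- For $T\ge v$, a list of $T$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(8e\Delta T/v)^v$ sign vectors in $\{-,0,+\}^T$ [4, Corollary 2.1].
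- For $H\ge8$, there are at least $2^{H/8}$ words in $\{0,1\}^H$ with pairwise Hamming distances at least $H/8$ [18, Lemma 2.9].

**Lemma C.1.** For $1\le i\le H$, let $U_i\subset[0,1]^n$ be Borel and let $V_i\subset\mathbb R^d$ be a product of intervals. Associate with an SNN the vector $v$ with entries $v_i=\int_{U_i}\hat f_x(V_i)\,dx$. Suppose that $N$ SNNs of size at most $P$ have vectors at pairwise maximum-norm distances greater than $2\delta$, where $0<\delta<1$. Then

$$\log N\le CP\big(P+\log(H/\delta)\big).$$

*Proof.* Write the weights of each network as $a_j+\sigma_jg_j$, with $g$ standard Gaussian in $\mathbb R^P$. Draw $M=\lceil H/\delta^2\rceil$ independent copies of $(x,g)$, with $x$ uniform and independent of $g$. For a given network, record the empirical frequencies of the events $\{x\in U_i,\ \hat y_x\in V_i\}$.

By Chebyshev's inequality and a union bound, these frequencies are all within $\delta$ of the $v_i$ with probability at least $3/4$. Some fixed sample therefore has this property for at least $N/2$ of the networks. Their frequency vectors on this sample are distinct.

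There are at most $2^{CP^2}$ choices of the layer dimensions and of the positions of the nonzero weights. Fix one. The network then has at most $2P$ real parameters. For each sample point and each assignment of active or inactive states to the hidden neurons, the preactivations and outputs are polynomials of degree at most $P$ in these parameters.

List all these preactivations, together with the differences between each output coordinate and the finite endpoints of the corresponding intervals. The list has at most $T=M2^P(P+2dH)$ polynomials. Their signs determine the true activation states, layer by layer, and then the frequencies. Hence $N/2\le2^{CP^2}(4eT)^{2P}$. ∎

Partition $[0,1]^n$ into $m^n$ equal cubes. Let $U_a$ be the closed cube concentric with cube $a$ and of half its side, and put $\phi_a(x)=(1-4m\operatorname{dist}(x,U_a))_+$. Any sum $\psi$ of distinct $\phi_a$ takes values in $[0,1]$ and is $4m$-Lipschitz. Thus

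$$|\psi(x)-\psi(x')|\le4(m|x-x'|)^\theta\qquad\text{for every }\theta\in(0,1]. \tag{C.4}$$

We construct a number $\epsilon$, fields $f^\zeta\in\mathcal F$ indexed by $\zeta\in\{0,1\}^H$ with $H\asymp\epsilon^{-\kappa}$, and $H$ tests as in Lemma C.1. For every SNN they will satisfy

$$\|v-t\zeta\|_1\le\frac{C_1tH}{\epsilon^2}\int_{[0,1]^n}\hat W_2^2(f^\zeta_x,\hat f_x)\,dx, \tag{C.5}$$

where $C_1$ is a constant and $2^{-n}\epsilon^2/H\le t\le1$.

**Case 1: $d_1\ge1$ and $\kappa=n/\alpha+\gamma$.** Put $\epsilon=m^{-\alpha}$, $N=\lfloor\epsilon^{-\gamma/d_1}\rfloor$, and $H=m^nN^{d_1}$. Fix $s_0\in S$, and let $f_x^\zeta$ be uniform on the points

$$\Big(\epsilon b+\frac\epsilon4\sum_a\zeta_{ab}\phi_a(x)e_1,\ s_0\Big),\qquad b\in\{0,\dots,N-1\}^{d_1}.$$

Condition 1 is trivial, and condition 2 follows from (C.4). For condition 3, the continuous parts of these points lie in $[0,N\epsilon]^{d_1}\subset[0,1]^{d_1}$. If $r\le\epsilon$, they are covered by $N^{d_1}\le r^{-\gamma}$ cubes of side $r$. If $r\ge N\epsilon$, one cube suffices. In between, the number needed is at most

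$$(2N\epsilon/r)^{d_1}\le2^{d_1}\epsilon^{d_1-\gamma}r^{-d_1}\le2^{d_1}r^{-\gamma}.$$

Let $V_b$ be the set of points whose continuous part is at distance less than $\epsilon/8$ from $\epsilon b+\epsilon e_1/4$. These sets are disjoint, and $f_x^\zeta(V_b)=\zeta_{ab}N^{-d_1}$ for $x\in U_a$. For such $x$, moving the continuous part of an atom by less than $\epsilon/8$ does not change its membership in any $V_b$. Markov's inequality gives

$$\sum_b\big|\hat f_x(V_b)-\zeta_{ab}N^{-d_1}\big|\le\frac{128}{\lambda\epsilon^2}\hat W_2^2(f_x^\zeta,\hat f_x),\qquad x\in U_a .$$

Integrating over $U_a$ and summing over $a$ proves (C.5) for the tests $(U_a,V_b)$, with $t=2^{-n}/H$.

**Case 2: otherwise.** Now $\kappa=2n/\beta$, $\beta\le1$, and $S$ contains distinct categories $s_0,s_1$. Put $\epsilon=m^{-\beta/2}$, $H=m^n$, $\psi=\sum_a\zeta_a\phi_a$, and

$$f_x^\zeta=(1-\epsilon^2\psi(x))\,\delta_{(0,s_0)}+\epsilon^2\psi(x)\,\delta_{(0,s_1)} .$$

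By (C.4), these fields belong to $\mathcal F$. Choose a coordinate in which $s_0$ and $s_1$ differ. Let $V$ be the set of points at distance less than $1/2$ from $(0,s_1)$ in that coordinate. Changing an atom's membership in $V$ costs at least one, so

$$|\hat f_x(V)-\epsilon^2\zeta_a|\le\hat W_2^2(f_x^\zeta,\hat f_x),\qquad x\in U_a .$$

This proves (C.5) for the tests $(U_a,V)$, with $t=2^{-n}\epsilon^2/H$.

**Conclusion.** Let $H\ge8$, and take at least $2^{H/8}$ words $\zeta$ at pairwise Hamming distances at least $H/8$. Suppose each of the corresponding fields has an SNN of size at most $P$ with integrated squared error at most $\epsilon^2/(32C_1)$.

By (C.5), the vectors of these networks are at pairwise $\ell^1$ distances at least $tH/16$. Their maximum-norm distances are therefore at least $t/16$. Lemma C.1 with $\delta=t/40$ gives

$$H\le CP(P+\log H).$$

Since $\log H\le\sqrt H$, it follows that $H\le C_2P^2$ for a constant $C_2\ge8$.

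Choose the least $m$ for which $H>C_2P^2$. Then at least one field $f^\zeta$ has integrated squared error greater than $\epsilon^2/(32C_1)$ for every SNN of size at most $P$. Because $H\asymp\epsilon^{-\kappa}$, and $\epsilon$ changes by a factor of at most two between consecutive values of $m$, minimality gives $\epsilon\ge cP^{-2/\kappa}$. This proves part (b). ∎
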